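# Learning a Spanning Forest of a Real-Weighted Graph with $O(n)$ CUT Queries Needs $(\log n)^{\Omega(1)}$ Rounds, Even with Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study randomized algorithms that find a spanning forest of an unknown graph with non-negative real edge weights, using CUT queries made in $r$ rounds. Chakrabarty and Liao (2023) solved this problem with $O(n\log\log n(\log\log\log n)^2)$ queries, and Liao and Chakrabarty (2024) reduced this to $O(n)$. We show that the second bound is out of reach in few rounds: every bounded-error $r$-round algorithm makes $\Omega\big(n\sqrt{\log\log n/\log(r+1)}\big)$ queries. In particular, $O(n)$ queries require $(\log n)^{\Omega(1)}$ rounds. We also show that a constant number of rounds requires $n(\log n)^{\Omega(1)}$ queries. Conversely, for every fixed $\varepsilon>0$, there is an algorithm (of unrestricted running time) making $O(n)$ queries in $O(\log^\varepsilon n)$ rounds.

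**Keywords:** Query Lower Bounds, Weighted Spanning Forest, Rounds of Adaptivity.

## 1. Introduction

Suppose we know the $n$ vertices of an undirected graph $G=(V,E,w)$, but not its edges or their non-negative weights. We may ask CUT queries, each of which reports the total weight of the edges leaving a set $S\subseteq V$ of our choice. How many queries does it take to find a spanning forest, and how many of them can be asked at the same time?

A randomized algorithm can find an edge at a vertex by sampling the other vertices at a rate inversely proportional to its degree. In an unweighted graph one query gives the degree, and Apers et al. (2022) built an $O(n)$-query algorithm on this. Weights conceal the degree. Chakrabarty and Liao (2023) estimated it by a binary search over its $\log n$ possible scales, and obtained $O(n\log\log n(\log\log\log n)^2)$ queries. They doubted that their techniques could remove the $\log\log n$ factor, and asked whether there is a superlinear lower bound.

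Liao and Chakrabarty (2024) then reached $O(n)$ queries by trying the scales one after another. This saves queries, but it replaces $\log\log n$ sequential steps by $\log n$. Our main result is that such an exponential increase in adaptivity is necessary for every algorithm.

**Theorem 1** *There is an absolute constant $\gamma>0$ such that the following holds for all sufficiently large $n$ and all integers $r,c\ge1$. Suppose a randomized algorithm makes at most $cn$* CUT *queries in at most $r$ rounds, and returns a spanning forest with probability at least $2/3$ on every $n$-vertex graph with non-negative real weights. Then*
$$c^2\log(r+1)\ge\gamma\log\log n\qquad\text{and}\qquad r^2\log(c+1)\ge\gamma\log\log n .$$
*This holds even if a query may ask for the total weight of an arbitrary set of vertex pairs.*

Three special cases are worth stating.

- An algorithm with $O(n)$ queries needs $(\log n)^{\Omega(1)}$ rounds.
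- An algorithm with $(\log\log n)^{O(1)}$ rounds needs $\Omega\big(n\sqrt{\log\log n/\log\log\log n}\big)$ queries.
- An algorithm with $O(1)$ rounds needs $n(\log n)^{\Omega(1)}$ queries.

To our knowledge, no superlinear lower bound was known for randomized algorithms with two or more rounds. We complement the theorem with an algorithm that interpolates between the two searches described above.

**Theorem 2** *For every integer $1\le c\le\log\log n$, there is a randomized algorithm that makes $O(cn)$* CUT *queries in $O\big(c(\log n)^{1/c}(\log\log n)^2\big)$ rounds, and returns a spanning forest of any non-negatively weighted graph with probability at least $2/3$. No bound on its running time is claimed.*

So with $O(n)$ queries, $\log^\varepsilon n$ rounds are possible for every fixed $\varepsilon>0$, while $(\log n)^{o(1)}$ rounds are not. The weights are responsible for this, since on unweighted graphs $O(n)$ queries and $O((\log\log n)^2)$ rounds suffice (Remark 19).

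The two theorems do not match for every $r$: one has $c^2$ where the other has $c$. Also, Theorem 1 concerns finding the edges of a forest, and its hard instances have weights of very different magnitudes. It makes no claim about deciding connectivity or about small integer weights.

### 1.1. Technical Overview

The hard graph is bipartite, and we view it as a matrix with independent rows. A spanning forest identifies a positive entry in every non-zero row. Each row has one of $L$ possible densities, chosen at random.

One would like to say that $cn$ queries amount to $O(c)$ queries for a typical row. This is false, because tests that return zero can be shared among many rows at almost no cost. The linear-query algorithm relies on exactly this. Our proof has three parts.

1. *Reduction to one row.* We make each row far lighter than the one before it. The algorithm then learns about a row only through combinations of queries that cancel on all heavier edges. There may be many such combinations. However, on the support of a typical row they span only $C=O(c)$ dimensions. A determinant bound also shows that this span is generated by integer vectors with entries at most $n^{Cr}$ (Lemma 8).

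2. *The density stays hidden.* Inside a row, the weights follow a power law with exponent $A$, cut off at the chosen density. When $A$ is large, vectors with bounded integer entries cannot sense the cutoff through the noise of heavier entries. In effect, all the algorithm learns about the density is the dimension it has used after each round. There are at most $\binom{r+C}{C}$ such sequences, and we take $L$ much larger than this.

3. *The heavy entries stay hidden.* A steep power law invites another attack, which is to ignore the density and isolate the heaviest entry. We show that each round that adds a dimension multiplies the algorithm's information by a factor of about $CA$ at most (Lemma 6). So the attack fails if $(CA)^{\min(r,C)+1}\ll\log n$.

The second part needs $A$ to be large and the third needs it to be small. Theorem 1 comes from the range in which both demands can be met.

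### 1.2. Related Works

Assadi et al. (2021) studied rounds versus queries for spanning forests. They gave a non-adaptive randomized algorithm with $\tilde O(n)$ CUT queries, so no randomized lower bound can exceed $n\,\mathrm{polylog}(n)$. They also viewed the problem as $n$ copies of finding one positive entry of a vector, and used this view to prove lower bounds for deterministic algorithms with OR queries. Kenneth-Mordoch and Krauthgamer (2025) studied minimum cuts in few rounds. For one round, the $\Omega(n\log^3n)$-bit bound of Nelson and Yu (2019) implies that $\Omega(n\log^2n)$ CUT queries are needed. With unlimited rounds, Auza and Lee (2021) proved an $\Omega(n)$ bound for zero-error algorithms.

For a single vector, Chakraborty et al. (2022) showed that estimating the support size from subset sums takes $\Omega(\log\log\log n)$ queries. They too hide the support behind continuous, decaying weights. Their bound does not transfer to spanning forests, as the $O(n)$-query algorithm shows.

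The attack in the third part is the adaptive sparse recovery method of Indyk et al. (2011). The idea that information grows by a bounded factor per round is due to Price and Woodruff (2013), who used Gaussian noise. Lemma 6 is a version for non-negative heavy-tailed vectors, stated in the style of the max-information bounds of Dwork et al. (2015). The determinant bound in the first part is a standard argument about heights of rational subspaces (cf. Schmidt, 1967).

### 1.3. Notations and Observations

In each round, an algorithm submits a list of queries that depends measurably on its random bits and on earlier answers. We may assume that it obeys its query and round bounds on every sequence of answers. Its *transcript* is the list of its queries and answers. We write $\log$ for $\log_2$.

Let $U$ be a subspace of $\mathbb R^n$. We call the coordinates *columns*, and write $U|_F$ for the restriction of $U$ to $F\subseteq[n]$. A subspace is *$M$-bounded* if it is spanned by integer vectors with entries of absolute value at most $M$.

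The *closure* of $S\subseteq[n]$ with respect to $U$ is the set of columns $j$ such that every $u\in U$ vanishing on $S$ has $u_j=0$. It is the unique maximal set $F\supseteq S$ with $\dim U|_F=\dim U|_S$. For $d\ge0$, define
$$e_d(U)=\min\{|J| : \dim U|_{[n]\setminus J}\le d\}.$$
Up to indexing, these are the generalized Hamming weights of Wei (1991).

**Proposition 3** *Let $d\ge1$ and $e_{d-1}(U)\ge k$. Let $H$ contain each column independently with probability $1-e^{-\theta}$. Then $\Pr[\dim U|_H<d]\le d\,e^{-k\theta/d}$.*

**Proof** Write $H$ as the union of $d$ independent sets with parameter $\theta/d$, and add them one at a time. While the dimension is below $d$, at least $k$ columns lie outside the closure of the current set. The next set misses all of them with probability at most $e^{-k\theta/d}$, and otherwise it raises the dimension. ■

## 2. Tools

The first tool says that an adaptive algorithm cannot notice a change in its answers if a small change in the noise would explain it.

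**Lemma 4** *Let $m$ be uniform in $[1,2]^N$. Run a deterministic algorithm with finitely many possible query sequences against two oracles, obtaining transcripts $\tau_1$ and $\tau_2$. Suppose oracle $k\in\{1,2\}$ answers the query sequence $P$ with the vector $G_Pm+b_{k,P}$, where $G_P$ and $b_{k,P}$ are fixed, and no answer depends on later queries. Call $P$* covered *if $b_{1,P}-b_{2,P}=G_Ps_P$ for some $s_P$ with $\|s_P\|_\infty\le\varepsilon$. Then the total variation distance between $\tau_1$ and $\tau_2$ is at most*
$$2N\varepsilon+\Pr[\text{the query sequence of }\tau_1\text{ is not covered}].$$

**Proof** Let $\mathcal E$ be a set of transcripts. Let $Y_P$ be the set of answer vectors $y$ such that $(P,y)$ is a possible transcript and lies in $\mathcal E$. Let $I=[1+\varepsilon,2-\varepsilon]^N$. If $P$ is covered, translation by $s_P$ maps $I$ into $[1,2]^N$ and preserves volume. Hence
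$$\Pr[G_Pm+b_{1,P}\in Y_P,\ m\in I]\le\Pr[G_Pm+b_{2,P}\in Y_P].$$
Summing over covered $P$ gives $\Pr[\tau_1\in\mathcal E,\ \tau_1\text{ covered},\ m\in I]\le\Pr[\tau_2\in\mathcal E]$. Finally, $\Pr[m\notin I]\le2N\varepsilon$. ■

We next define the *power-law vector*. Fix integers $A\ge2$ and $C\ge1$, and let $\alpha=1/A$. In each column $j\in[n]$, independently, draw a Poisson process of rate $1$ on $(0,\infty)$. We call the position $\xi$ of a point its *depth*. Each point also gets an independent *mark* $m$, uniform in $[1,2]$, and has weight $m\xi^{-A}$.

Let $\Pi'$ be this configuration, and let $x'_j$ be the total weight in column $j$, which is finite almost surely. Let $(\Pi'',x'')$ be an independent copy. We set $\Pi=\Pi'\cup\Pi''$ and $x=x'+x''$. Each half will serve as the noise that hides the other.

By Campbell's formula (Kingman, 1993, Chapter 3), for $\lambda\ge0$,
$$\mathbf E\,e^{-\lambda x'_j}=e^{-\kappa\lambda^\alpha},\qquad \big|\mathbf E\,e^{\pm\mathrm i\lambda x'_j}\big|=e^{-\kappa\cos(\pi\alpha/2)\lambda^\alpha},\qquad\text{where }\kappa=\Gamma(1-\alpha)\,\mathbf E[m^\alpha]. \tag{1}$$
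Since $\alpha\le1/2$, we have $1\le\kappa\le3$ and $\kappa\cos(\pi\alpha/2)\ge1/2$.

Let $\nu(u)=\sum_j|u_j|^\alpha$, which is subadditive. Let $P$ be a matrix with linearly independent rows $p_1,\dots,p_d$, where $d\le C$. Its *reduced row* $u_a$ is a minimizer of $\nu$ over $p_a+\mathrm{span}(p_1,\dots,p_{a-1})$, chosen as a function of $p_1,\dots,p_a$. Define
$$D(P)=\prod_{a=1}^d\left(\frac{2^{C+1}A}{\nu(u_a)}\right)^A .$$

**Proposition 5** *(i) For $u\ne0$ and $z>0$, we have $\Pr\big[|u\cdot x'|>(z\nu(u))^A\big]\le5/z$. (ii) The vector $Px'$ has a continuous density $g_P$ that is at most $D(P)$ everywhere.*

**Proof** For (i), let $Y=\sum_j|u_j|x'_j$ and $y=(z\nu(u))^A$. By (1), $\mathbf E[1-e^{-Y/y}]\le3/z$. Markov's inequality gives $\Pr[Y>y]\le3/(z(1-1/e))\le5/z$.

For (ii), the change of variables from $Px'$ to $(u_a\cdot x')_{a\le d}$ has determinant $1$, so we may work with the latter. Given $\mu\in\mathbb R^d$, let $v_a=\sum_{b\le a}\mu_bu_b$. The minimality of $u_a$ gives $\nu(\mu_au_a)\le\nu(v_a)$. Subadditivity then gives $\nu(v_{a-1})\le2\nu(v_a)$. Hence $\sum_a\nu(\mu_au_a)\le2^d\nu(v_d)$.

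By (1), the characteristic function at $\mu$ has modulus at most
$$e^{-\nu(v_d)/2}\le\prod_a\exp\big(-2^{-C-1}\nu(u_a)|\mu_a|^\alpha\big).$$
Now use Fourier inversion, together with $\frac1{2\pi}\int_{\mathbb R}e^{-\beta|\mu|^\alpha}d\mu=\frac{A!}{\pi\beta^A}\le(A/\beta)^A$. ■

The second tool says that a few linear queries cannot single out a rare property of either half of $\Pi$.

**Lemma 6** *Suppose a deterministic algorithm asks for $p\cdot x$ for at most $C$ linearly independent vectors $p$ from a fixed finite set, in at most $\rho$ batches, where $1\le\rho\le C$. Let $\tau(x)$ be its transcript. For each possible transcript $\tau$, let $\mathcal E_\tau$ be a set of configurations, depending measurably on $\tau$, with $\Pr[\Pi'\in\mathcal E_\tau]\le\eta$. Then*
$$\Pr[\Pi'\in\mathcal E_{\tau(x)}]\le\frac1{100}+e^{\Phi}\eta,\qquad\text{where }\Phi=6(1+CA)^{\rho+1}.$$
*The same holds for $\Pi''$.*

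**Proof** Let $\tau_s$ be the transcript after $s$ batches, which stays unchanged once the algorithm stops. Let $f_P=g_P*g_P$ be the density of $Px$. Define the *surprise* of a transcript $(P,y)$ as
$$\phi(P,y)=\ln\frac{D(P)}{f_P(y)},$$
with surprise $0$ for the empty transcript.

We first claim that for every $s$, every $\Psi\ge0$, and every family $\mathcal E$ as in the statement but indexed by transcripts of $s$ batches,
$$\Pr[\Pi'\in\mathcal E_{\tau_s},\ \phi(\tau_s)\le\Psi]\le e^\Psi\eta. \tag{2}$$
Let $Y_P$ be the set of $y$ for which $(P,y)$ is a possible value of $\tau_s$ with surprise at most $\Psi$. Given $\Pi'$, the vector $Px$ has density $g_P(y-Px')\le D(P)$. So the left side of (2) is at most
$$\sum_P\int_{Y_P}\eta D(P)\,dy\le e^\Psi\eta\sum_P\int_{Y_P}f_P(y)\,dy\le e^\Psi\eta .$$
The last step holds because the events $Px\in Y_P$ are disjoint. By symmetry, (2) also holds for $\Pi''$.

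It remains to bound the surprise. Put
$$\delta=\frac1{200\rho},\qquad\lambda=\ln\frac{80\cdot2^C\,CA}{\delta^2},\qquad\Phi_s=\big((1+CA)^s-1\big)\lambda .$$
We show by induction that $\Pr[\phi(\tau_s)>\Phi_s]\le2s\delta$. This is clear for $s=0$.

The transcript $\tau_s=(P,y)$ determines the next batch, and therefore the extended matrix $P^+$ and its new reduced rows $u_a$. Let $z=10Ce^{\Phi_s}/\delta$. Apply (2) and Proposition 5(i) to both halves. With probability at least $1-\delta$, either $\phi(\tau_s)>\Phi_s$, or
$$|u_a\cdot x|\le2(z\nu(u_a))^A\quad\text{for every new row }u_a .$$
Given $\tau_s$, these inequalities confine the new answers $y^+$ to a fixed region of volume $W=\prod_{a\text{ new}}4(z\nu(u_a))^A$.

The conditional density of $y^+$ is $f_{P^+}(y,y^+)/f_P(y)$. The probability that $y^+$ lands in this region at a point of density below $\delta/W$ is at most $\delta$. So, except with total probability $2(s+1)\delta$,
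$$\phi(\tau_{s+1})\le\Phi_s+\ln\frac{W\,D(P^+)}{\delta\,D(P)}\le\Phi_s+CA\ln\frac{2^{C+3}Az}{\delta}=\Phi_s+CA(\Phi_s+\lambda)=\Phi_{s+1}.$$

Finally, $\lambda\le15+C\ln2+\ln(C^3A)\le6(1+CA)$, so $\Phi_\rho\le\Phi$. The lemma follows from (2) with $s=\rho$. ■

## 3. Main Lower Bound

In this section the graph is bipartite with $n$ rows and $n$ columns, plus one isolated vertex if the number of vertices is odd. The algorithm of Theorem 1 therefore makes at most $q=3cn$ queries. Each returns the inner product of the weight matrix with a matrix in $\{0,1\}^{n\times n}$. Set
$$C=60c,\qquad\rho=\min(r,C),\qquad\Delta=\binom{r+C}{C},\qquad L=100\Delta^3,$$
$$K=n^{1/(6L)},\qquad M=n^{Cr},\qquad A=6L(C^2r+4),\qquad\theta_\ell=K^{-3\ell}\quad(\ell\in[L]).$$

Let $x^\ell$ be obtained from the power-law vector $x$ by keeping only the points of depth at most $\theta_\ell$. A *random row* is $x^\ell$ for a uniformly random $\ell\in[L]$. Since $\theta_\ell\ge n^{-1/2}$, a random row is non-zero with probability $1-o(1)$.

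**Definition 7** *In the* row game, *a random row $x^\ell$ with support $S$ is hidden. In round $t=1,\dots,r$, the player names a subspace $U^t\supseteq U^{t-1}$ of $\mathbb R^n$, where $U^0=\{0\}$, and learns $u\cdot x^\ell$ for all $u\in U^t$. At the end it names a column $j^*$. It wins if all of the following hold.*

- *(W1) $j^*\in S$.*
- *(W2) $\dim U^r|_S\le C$.*
- *(W3) For every $t$ and every $F\supseteq S$ with $\dim U^t|_F=\dim U^t|_S$, the space $U^t|_F$ is $M$-bounded.*

*A strategy uses subspaces from a finite family, and is defined whenever the answers so far form a linear functional.*

The player may ask any number of questions. It pays only for the dimension they have on the hidden support.

**Lemma 8** *For large $n$, the algorithm of Theorem 1 yields a deterministic strategy that wins the row game with probability at least $1/2$.*

**Proof** Draw independent random rows $x^{(1)},\dots,x^{(n)}$ with supports $S_1,\dots,S_n$. Let row $i$ of the weight matrix be $\sigma^ix^{(i)}$, where $\sigma\in(0,1)$ will be chosen small.

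In a run of the algorithm, let $\mathcal Q^t_i$ be the space of linear combinations of the queries from the first $t$ rounds that vanish at all positions $(k,j)$ with $k<i$ and $j\in S_k$. Let $U_i^t\subseteq\mathbb R^n$ consist of the $i$th rows of the matrices in $\mathcal Q_i^t$.

**Proposition 9** *In every run, at least $9n/10$ indices $i$ satisfy (W2) and (W3) with $U^t=U_i^t$ and $S=S_i$.*

**Proof** We have $\dim U_i^r|_{S_i}=\dim\mathcal Q_i^r-\dim\mathcal Q_{i+1}^r$. These numbers sum to at most $q=Cn/20$, so (W2) fails for at most $n/20$ indices.

For (W3), fix $t$ and let $F_i$ be the closure of $S_i$ with respect to $U_i^t$. By induction on $i$, a combination of the queries from the first $t$ rounds lies in $\mathcal Q_i^t$ exactly when it vanishes on the blocks $\{k\}\times F_k$ for all $k<i$.

Restrict these queries to the union of the $n$ blocks, and let $\Lambda$ be the integer lattice they generate. Each query has Euclidean norm at most $n$. By Hadamard's inequality, the covolume of $\Lambda$ in its span is at most $n^q$.

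Let $\Lambda_i$ be the sublattice that vanishes on the first $i-1$ blocks. Its projection to block $i$ has kernel $\Lambda_{i+1}$, and the image is an integer lattice spanning $U_i^t|_{F_i}$. Let the rows of $G_i$ be a basis of this image. Choose a square submatrix $G_i^*$, using all the rows, whose determinant has the largest absolute value. Call this value $h_{i,t}\ge1$, with $h_{i,t}=1$ if the image is zero.

Lifting the rows of all the $G_i$ gives a block triangular basis of $\Lambda$. One of its maximal minors has absolute value $\prod_ih_{i,t}$. By the Cauchy–Binet formula, no maximal minor exceeds the covolume. Hence
$$\prod_ih_{i,t}\le n^q .$$
By Cramer's rule, each entry of $\mathrm{adj}(G_i^*)G_i$ is zero or, up to sign, a maximal minor of $G_i$. So $U_i^t|_{F_i}$ is $h_{i,t}$-bounded, and so is its restriction to any subset of $F_i$.

Summing over rounds gives $\sum_i\sum_t\log h_{i,t}\le rq\log n=\frac n{20}\log M$. Thus (W3) fails for at most $n/20$ indices. ■

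Pick $i$ uniformly at random. Let $j^*$ be the first neighbor of row $i$ in the output, or column $1$ if there is none. By Proposition 9, conditions (W1)–(W3) all hold for row $i$ with probability at least $2/3-1/10-o(1)$.

We now show that a player can imitate this experiment. It picks $i$, draws all the other rows itself, and treats the hidden row as $x^{(i)}$. When the algorithm submits round $t$, the player names $U_i^t$.

Let $Q_1,Q_2,\dots$ be the queries in order. Let $\bar Q_a$ be the restriction of $Q_a$ to the positions $(k,j)$ with $k<i$ and $j\in S_k$. Call $a$ a *pivot* if $\bar Q_a$ is not in the span of the earlier $\bar Q_b$. The player answers as follows.

- If $a$ is a pivot, it reports only the contribution of the rows other than $i$.
- Otherwise, it writes $\bar Q_a=\sum_b\lambda_b\bar Q_b$ over earlier pivots $b$. Let $u\in U_i^t$ be row $i$ of $Q_a-\sum_b\lambda_bQ_b$. It reports the contribution of the other rows, plus $\sigma^i\,u\cdot x^{(i)}$.

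By Cramer's rule, there is a vector $s$ with $\|s\|_\infty\le q!\,\|x^{(i)}\|_1$ such that $\bar Q_b\cdot s=Q_b(i,\cdot)\cdot x^{(i)}$ for every pivot $b$. For every $a$, pivot or not, the true answer minus the reported answer then equals $\sigma^i\,\bar Q_a\cdot s$.

Each position $(k,j)$ with $k<i$ and $j\in S_k$ contains a retained point of depth at most $1$. So adding $\sigma^is_{kj}$ to its weight amounts to changing one mark by at most $\varepsilon=\sigma\,q!\,\|x^{(i)}\|_1$.

Condition on everything except the marks of the $N$ retained points in rows $k<i$, and apply Lemma 4. Every query sequence is covered. The joint law of $i$, the supports, the transcript and the output therefore changes by at most $\mathbf E\min(1,2N\varepsilon)$ in total variation.

Both $N$ and $\|x^{(i)}\|_1$ are finite almost surely, and their law does not depend on $\sigma$. So this distance is at most $1/100$ when $\sigma$ is small enough. The player wins with probability at least $2/3-1/10-1/100-o(1)\ge1/2$, and we fix its random choices by averaging. ■

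**Lemma 10** *If $n$ is large and $\Delta^{25\rho}\le\ln n$, then every deterministic strategy wins the row game with probability at most $1/10$.*

**Proof** We first record what the assumption gives. Since $\Delta\ge r+C\ge61$, we have $6L\le\Delta^5$, $A\le\Delta^8$ and $1+CA\le\Delta^9$. So the quantity $\Phi$ of Lemma 6 is at most $\Delta^{19\rho}$, while $\ln K\ge\Delta^{-5}\ln n$. Hence
$$e^\Phi\le\sqrt K,\qquad\ln K\ge(\ln n)^{4/5},\qquad r,C\le(\ln n)^{1/25}. \tag{3}$$

Fix a strategy. For each $\ell$, Algorithm 1 simulates it using few linear queries. It uses the thresholds $k_-=K^{3\ell-1}$ and $k_+=K^{3\ell+2}$. A fixed set of $k_-$ columns is likely to miss the support of $x^\ell$, while a fixed set of $k_+$ columns is likely to meet it many times. The intervals $(k_-,k_+]$ for different $\ell$ are disjoint.

---

**Algorithm 1** $\mathsf{Simulate}_\ell$

**Input:** linear query access to a vector in $\mathbb R^n$.

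Set $F_0=[n]$. For $t=1,\dots,r$, let $U^t$ be the subspace named by the strategy, and do the following.

1. If $e_d(U^t)\in(k_-,k_+]$ for some $0\le d\le C$, stop and report HIT.
2. If $e_C(U^t)>k_+$, stop.
3. Let $d_t\le C$ be the least $d$ with $e_d(U^t)\le k_-$. Let $J_t$ be a set attaining $e_{d_t}(U^t)$, and put $F_t=F_{t-1}\setminus J_t$.
4. If $U^t|_{F_t}$ is not $M$-bounded, stop.
5. Extend the list of earlier queries to $p_1,\dots,p_{d_t}$ so that their restrictions to $F_t$ form a basis of $U^t|_{F_t}$. Take the new vectors to be integral, bounded by $M$ in absolute value, and zero outside $F_t$. Query them.
6. For $u\in U^t$, write $u|_{F_t}=\sum_a\lambda_ap_a|_{F_t}$. Give the strategy the answer $\sum_a\lambda_ay_a$, where $y_a$ is the answer to $p_a$.

After round $r$, return the strategy's column $j^*$. Ties in steps 3 and 5 are broken by fixed rules that do not involve $\ell$.

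---

The next proposition shows that step 5 can always be carried out.

**Proposition 11** *Whenever step 3 is executed, $\dim U^t|_{F_t}=d_t$, and every non-zero vector of $U^t|_{F_t}$ has more than $k_+/2$ non-zero entries. The earlier queries restrict to linearly independent vectors of $U^t|_{F_t}$.*

**Proof** The dimension is at most $d_t$ because $F_t$ avoids $J_t$. This settles the first two claims if $d_t=0$.

If $d_t\ge1$, then $e_{d_t-1}(U^t)>k_+$, by the choice of $d_t$ and by step 1. By (3), at most $rk_-<k_+/2$ columns lie outside $F_t$, so the dimension is exactly $d_t$. Deleting the support of a non-zero vector lowers the dimension. That support must therefore have more than $k_+/2$ columns.

The earlier queries restrict to members of $U^t|_{F_t}$ because $U^{t-1}\subseteq U^t$ and $F_t\subseteq F_{t-1}$. By induction, a non-trivial combination of them has more than $k_+/2$ non-zero entries in $F_{t-1}$. It stays non-zero when $J_t$ is removed. ■

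It follows that $d_1\le d_2\le\cdots$, and that the answers in step 6 agree with those of earlier rounds. Moreover, $\mathsf{Simulate}_\ell$ makes at most $C$ linearly independent queries in at most $\rho$ batches.

We first run it on the *untruncated* vector $x$, which does not depend on $\ell$.

**Proposition 12** *For every $x$, there are at most $L/100$ values of $\ell$ for which $\mathsf{Simulate}_\ell(x)$ reports HIT.*

**Proof** For fixed $x$, the run up to the moment when $U^t$ is named depends on $\ell$ only through $(d_1,\dots,d_{t-1})$. This is a non-decreasing sequence in $\{0,\dots,C\}$, so it has at most $\Delta$ possible values. Thus at most $r\Delta$ subspaces are named over all $t$ and $\ell$. Each gives $C+1$ numbers $e_d$, and each number lies in at most one of the intervals. The total is at most $(C+1)r\Delta\le\Delta^3=L/100$. ■

Now fix $\ell$. For a configuration of points, let $S$ be the set of columns with a point of depth at most $\theta_\ell$. Let $H\subseteq S$ be the set of columns with a point of depth at most $\theta_\ell/K$.

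A transcript of $\mathsf{Simulate}_\ell$ determines its whole run. We say that it *fits* the configuration if the following hold.

- (F1) $S$ avoids every set $J_t$ that was computed, and avoids $j^*$ if a column was returned.
- (F2) The queries are linearly independent when restricted to $H$.
- (F3) If the run stopped in step 2 of round $t$, then $\dim U^t|_H>C$. If it stopped in step 4 of round $t$, then $\dim U^t|_H\ge d_t$.

**Proposition 13** *The transcript of $\mathsf{Simulate}_\ell(x)$ fits $\Pi$ with probability at least $0.97$.*

**Proof** First fix a transcript and draw $\Pi'$ independently of it. Condition (F1) fails with probability at most $\theta_\ell(rk_-+1)\le(r+1)/K$.

Unless it is vacuous, each of (F2) and (F3) asks that $\dim U|_H\ge d$ for some space $U$ and some $d\le C+1$ with $e_{d-1}(U)\ge k_+/2$. For (F2), $U$ is the span of the queries, and the bound on $e_{d-1}$ follows from Proposition 11. For (F3), it follows from steps 1–3.

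Since $k_+\theta_\ell/K=K$, Proposition 3 bounds each of these two failure probabilities by $(C+1)e^{-K/(2C+2)}$. By (3), a fixed transcript therefore fails to fit $\Pi'$ with probability at most $\eta=(r+2)/K$.

A transcript that fits both $\Pi'$ and $\Pi''$ also fits $\Pi$. Apply Lemma 6 to each half. The actual transcript fails to fit $\Pi$ with probability at most $2(1/100+e^\Phi\eta)$, which is at most $0.03$ by (3). ■

Next we pass from $x$ to the vector that is hidden in the game.

**Proposition 14** *Consider the joint law of the columns and depths of all points, together with the transcript of $\mathsf{Simulate}_\ell$. Replacing the input $x$ by $x^\ell$ changes this law by at most $0.04$ in total variation.*

**Proof** Condition on everything except the marks of the $N$ points of depth at most $\theta_\ell/K$. This fixes $z=x-x^\ell$.

Suppose the query matrix $P$ satisfies (F2). Then it has a non-singular square submatrix using all its rows and some columns of $H$. The entries of $P$ are integers bounded by $M$. By Cramer's rule, $Pz=Pv$ for some $v$ supported on $H$ with $\|v\|_\infty\le C!\,M^C\|z\|_1$.

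Adding $v$ amounts to changing marks by at most
$$\varepsilon=C!\,M^C\|z\|_1\,(\theta_\ell/K)^A .$$
So every $P$ satisfying (F2) is covered in the sense of Lemma 4. By that lemma and Proposition 13, the distance is at most $0.03+\mathbf E[2N\varepsilon]$.

The variables $N$ and $z$ are independent, as they depend on disjoint ranges of depths. Also $\mathbf EN=2n\theta_\ell/K\le n$ and $\mathbf E\|z\|_1\le4n\int_{\theta_\ell}^\infty\xi^{-A}d\xi\le4n\theta_\ell^{-A}$. Since $K^A=M^Cn^4$, we get $\mathbf E[2N\varepsilon]\le8\,C!/n^2$. By (3), this is at most $0.01$. ■

Take $\ell$ uniformly at random and run $\mathsf{Simulate}_\ell(x^\ell)$. By Propositions 12–14, with probability at least $1-0.01-0.03-0.04>9/10$, there is no HIT and the transcript fits $\Pi$. We claim that the strategy then loses.

By (F1), $S\subseteq F_t$ for every $F_t$ that was computed. So every answer given in step 6 equals $u\cdot x^\ell$, and the simulation follows the real game until it ends. There are three ways it can end.

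- If it returns $j^*$, then (F1) shows that (W1) fails.
- If it stops in step 2, then (F3) gives $\dim U^r|_S\ge\dim U^t|_H>C$. So (W2) fails.
- If it stops in step 4, then $d_t\le\dim U^t|_H\le\dim U^t|_S\le\dim U^t|_{F_t}=d_t$. So $F=F_t$ violates (W3). ■

**Proof of Theorem 1** By Lemmas 8 and 10, for large $n$ we must have $25\rho\log\Delta>\log\ln n$. The first inequality of the theorem follows from $\rho\le60c$ and $\Delta\le(r+1)^{60c}$. The second follows from $\rho\le r$ and $\Delta\le(60c+1)^r\le(c+1)^{6r}$. Passing from the number of rows to the number of vertices changes only the constant. ■

## 4. Concluding Thoughts

For $(\log\log n)^4\le r\le\log n$, our theorems place the randomized query complexity of finding a weighted spanning forest in $O(r)$ rounds between
$$\Omega\left(n\sqrt{\frac{\log\log n}{\log r}}\right)\qquad\text{and}\qquad O\left(n\,\frac{\log\log n}{\log r}\right).$$
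We do not know which end is right. The square root arises because combinations of queries may put large coefficients on a row. This forces a steep power law, which in turn weakens Lemma 6. Proposition 9 uses only that the queries have $0/1$ entries, and the product structure of CUT queries might give a better bound.

Two other questions remain. Does merely deciding connectivity with $O(n)$ queries also need $(\log n)^{\Omega(1)}$ rounds? And does Theorem 1 hold when the weights are integers bounded by a polynomial in $n$?

## Appendix A. Proof of Theorem 2

Here $n$ is again the number of vertices, and we may assume it is large. A CROSS query returns the total weight between two disjoint vertex sets. It can be computed from three CUT queries made in the same round. We use two known results.

**Lemma 15** *(Bshouty and Mazzawi, 2011, as stated in Corollary 2.4 of the arXiv version of Liao and Chakrabarty, 2024). Given $m\ge2$, a weighted bipartite graph with known sides, at most $n$ vertices and at most $m$ edges can be reconstructed from $O(m\log n/\log m)$ deterministic non-adaptive* CROSS *queries.*

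**Lemma 16** *(Assadi et al., 2021, Result 4 and Section 4). The following tasks have randomized $O(1)$-round algorithms that only use whether each answer is zero.*

1. *Finding a spanning forest of an $N$-vertex graph, with $N\,\mathrm{polylog}(N)$* CROSS *queries and failure probability $o(1)$.*
2. *Finding a positive entry of a non-zero, non-negative vector of length at most $n$, with $\mathrm{polylog}(n)$ subset-sum queries and failure probability at most $n^{-2}$.*

Let $m_0=\lceil n/\log^3n\rceil$. The usual doubling trick removes the need to know $m$.

**Lemma 17** *A bipartite graph with known sides, at most $n$ vertices, non-negative weights and an unknown number $m$ of edges can be reconstructed with $O(m+m_0)$* CROSS *queries in $O(\log(2+m/m_0))$ rounds.*

**Proof** Run Lemma 15 with the guesses $m_0,2m_0,4m_0,\dots$, ignoring any output with more edges than the guess. After each run, query every claimed edge and also the total weight. By non-negativity, the claimed edges account for the total exactly when none is missing. Each guess is at least $\sqrt n$, so its cost is linear in the guess. ■

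The next routine builds on the scan of Liao and Chakrabarty (2024), which is essentially its case $c=1$. For larger $c$ we use the classical strategy for the egg-dropping puzzle.

**Lemma 18** *Let $R$ and $B$ be disjoint vertex sets, and let $1\le c\le\log\log n$ be an integer. One can find a neighbor in $B$ for every vertex of $R$ that has one, using in expectation $O(c|R|+n/\log n)$ queries and $O(c(\log n)^{1/c}\log\log n)$ rounds.*

**Proof** Use $|R|$ queries to discard the vertices with no neighbor in $B$. Let $h=\lceil\log n\rceil$. Give each vertex of $B$ an independent uniform label in $[0,1]$, and for $j\ge0$ let $B_j$ contain the vertices with label at most $2^{j-h}$. The *level* of $v\in R$ is the least $j$ such that $v$ has a neighbor in $B_j$. It has $c$ digits in base $b=\lceil(h+1)^{1/c}\rceil$.

We find the digits from the most significant one down. Suppose the level is known to lie in $[a,a+b^{k+1})$. For $g=1,\dots,b$ in turn, test whether $v$ has a neighbor in $B_{a+gb^k-1}$, and stop at the first positive answer. In total, each vertex gets exactly $c$ positive answers.

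Run all vertices together, in $cb$ steps. In each step, group them by the set $B_j$ being tested, which gives at most $h+1$ groups. For each group in parallel, contract $B_j$ to one vertex and apply Lemma 17. The edges found are exactly the positive answers. Since $cb=O(\log n)$, this takes $O(c|R|+cbhm_0)=O(c|R|+n/\log n)$ queries and $O(cb\log\log n)$ rounds.

Finally, for all $j$ in parallel, reconstruct the graph between $B_j$ and the vertices of level $j$. Suppose $v$ has $d$ neighbors in $B$. The edge to a neighbor with label $y$ appears only if $y\le1/n$, or all the other neighbors have labels above $y/2$. This has probability at most
$$\frac1n+\int_0^1(1-y/2)^{d-1}dy\le\frac3d .$$
So the expected number of edges is at most $3|R|$. Lemma 17 and Jensen's inequality give the stated bounds. ■

**Proof of Theorem 2** We use the red–blue version of Borůvka's algorithm, as in Apers et al. (2022) and Chakrabarty and Liao (2023). Let $s=\log^\beta n$ for a sufficiently large constant $\beta$. Call a component of the current forest *live* if some edge leaves it. Initially, $n$ queries identify the live components. While their number $T$ exceeds $2n/s$, we run the following phase.

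1. In every live component with at most $s$ vertices, use binary search to find a *representative*, that is, a vertex with an edge leaving the component.
2. Color the live components red or blue independently and uniformly. Apply Lemma 18 to the red representatives and the blue vertices.
3. Add the edges found to the forest, and test each resulting component that could be live with one query.

Step 1 takes $O(\log\log n)$ rounds. A component with $k$ vertices needs $\lceil\log k\rceil\le2\sqrt k$ CROSS queries, so the total is $O(\sqrt{nT})$ by Cauchy–Schwarz. In expectation, the phase therefore uses $O(c\sqrt{nT}+n/\log n)$ queries and $O(c(\log n)^{1/c}\log\log n)$ rounds.

At most $n/s<T/2$ components have more than $s$ vertices. Each of the other live components is, with probability at least $1/4$, red with a representative that has a blue neighbor. The new edges create no cycle, since each red component gets at most one and each of them ends in a blue component. So the expected number of live components after the phase is at most $7T/8$.

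Let $T_i$ be the value of $T$ at the start of phase $i=0,1,\dots$, with $T_i=0$ if that phase is not run. Then $\mathbf E\,T_i\le(7/8)^in$. Hence the expected number of phases is $O(\log\log n)$, and $\sum_i\mathbf E\sqrt{nT_i}=O(n)$. All phases together meet the bounds of the theorem in expectation.

When at most $2n/s$ live components remain, contract them and pad the result with isolated vertices to $\lfloor2n/s\rfloor$ vertices. Apply the first part of Lemma 16. Turn each edge of the resulting forest into an edge of $G$ by applying the second part twice, once for each endpoint, for all edges in parallel. This takes $O(1)$ rounds and $(n/s)\,\mathrm{polylog}(n)=O(n)$ queries, and fails with probability $o(1)$.

We stop the algorithm if its queries or rounds exceed ten times the bounds on their expectations. The total failure probability is at most $1/5+o(1)<1/3$. ■

**Remark 19** In an unweighted graph, the search for levels can be replaced by the sampling rule of Apers et al. (2022). One query gives the number $d$ of neighbors of $v$ in $B$, and we assign $v$ to the set $B_j$ with $2^{j-h}\in[1/d,2/d)$. This set contains at most two neighbors in expectation, and at least one with probability at least $1-1/e$. The expected value of $T$ still falls by a constant factor in each phase. The same analysis then gives $O(n)$ queries in $O((\log\log n)^2)$ rounds.
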